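# Posterior Consistency of Bayesian Inverse Regression without Injectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a left-out covariate can be recovered in Bayesian inverse regression if the regression function is not assumed to be one-to-one. For a Matérn prior of smoothness $\nu$, a $k$-dimensional covariate and $d$ response functions, we determine all triples $(\nu,k,d)$ for which the leave-one-out cross-validation posterior is consistent. With a scalar covariate and a scalar response, consistency holds for exactly one smoothness, $\nu=1$, although the regression function is then monotone on no interval. For $\nu=1$, $d=k$ and $m$ Gaussian replicates, we also find the exact order of the probability of misplacing the covariate. It is $\log\log m/\sqrt{\log m}$ in dimension one and $1/\log\log m$ in dimension two, and it stays bounded away from zero in higher dimensions.

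## 1 Introduction

Inverse regression recovers a covariate from the responses it produces, as when past climate is inferred from species abundances. Bhattacharya (2013) proposed assessing such models through the leave-one-out cross-validation (LOO-CV) posteriors of the covariates. Chatterjee and Bhattacharya (2020) studied the consistency of these posteriors as the number $n$ of sites and the number $m$ of replicates per site increase. They assume that the true regression function is one-to-one, and their nonparametric examples use Gaussian process priors.

These two choices are in tension, since a scalar Gaussian process is typically not one-to-one. It is therefore natural to ask for which Gaussian priors the covariate can be recovered anyway.

We answer this question for the whole Matérn family, for almost every regression function drawn from the prior. Consistency holds if and only if one of the following conditions is met:

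- **(a)** $d\min(\nu,1)>k$;
- **(b)** $\nu<1$ and $d\nu=k$;
- **(c)** $\nu=1$ and $d=k\le2$.

Case (c) concerns the field of Whittle (1954). It is isolated: making the prior either rougher or smoother destroys consistency. Our main quantitative results give matching upper and lower rates in this case.

Several parts of the classification have close antecedents. Almost everywhere injectivity under dimension conditions like (a) was established by Alberti et al. (2019) and by Barański, Gutman and Śpiewak (2020), who also show that it can fail for Lipschitz maps when the dimensions are equal. Our negative results use the local time criterion of Berman (1969); see Geman and Horowitz (1980). Case (b) is closely related to polarity of points in the critical dimension, for which see Talagrand (1998), Dalang, Mueller and Xiao (2017), and Hakiki, Lee and Xiao (2026).

Polarity cannot explain the scalar case of (c), where the range is an interval. The nearest results there are those of Lifshits (1980) on almost smooth Gaussian processes without local time, and of Anderson and Pitt (1989) and Buczolich (2008) on singular occupation measures of functions of one variable. We claim no priority for that qualitative phenomenon. To our knowledge, the complete classification, including the separation between $d=k=2$ and $d=k=3$, and both exact rates are new.

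The rate proofs adapt three ideas from elsewhere: summing entropy over scales (Hochman and Shmerkin, 2012), relating records to persistence by stationarity (Molchan, 1999), and a quadratic recursion for overlaps (Peres and Solomyak, 2002).

Section 2 sets out the model, and Section 3 connects consistency with occupation measures. Section 4 establishes the required properties of the prior. The classification is proved in Section 5 and the rates in Section 6. Sections 7 and 8 discuss their scope. The standard results that we use are stated in the Appendix as (G1)–(G6).

## 2 Preliminaries and general setup

Let $\mathcal X=[0,1]^k$. We make two assumptions throughout.

**Assumption 1.** The $d$ components of $\eta:\mathbb R^k\to\mathbb R^d$ are independent, continuous, centred, stationary Gaussian processes with spectral density
$$S(\omega)=a_0(\kappa^2+|\omega|^2)^{-\nu-k/2},\qquad a_0,\kappa,\nu>0.$$
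The covariates $x_1,x_2,\ldots$ are independent, uniform on $\mathcal X$, and independent of $\eta$.

**Assumption 2.** Given $\eta$ and the covariates, the responses $y_{ij}\sim f(\cdot\mid\eta(x_i))$ are independent. Here $f$ is a known probability kernel into a standard Borel space, and $z\mapsto f(\cdot\mid z)$ is one-to-one.

### 2.1 Examples

Assumption 2 covers Bernoulli and Poisson responses with one-to-one link functions. It also covers Gaussian errors,
$$y_{ij}\sim N(\eta(x_i),\sigma^2I_d).\tag{2.1}$$

### 2.2 The LOO-CV posterior and notation

By symmetry we may leave out $x_1$. Let $\pi_{nm}$ be its conditional law given $x_2,\ldots,x_n$ and $\{y_{ij}:i\le n,\ j\le m\}$, and let $\tilde x_1$ be a draw from $\pi_{nm}$.

We call $\pi_{nm}$ *consistent* if it converges weakly to the point mass at $x_1$, almost surely, along every nondecreasing sequence with $n,m\to\infty$. Probabilities refer to the joint model. By Fubini's theorem, this is consistency at prior-almost every true function and Lebesgue-almost every true covariate.

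We write $|A|$ for Lebesgue measure. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the model and on fixed sets. They never depend on $n,m$ or on the scales $\delta,J$ used below.

The Cameron–Martin space of one component of $\eta$ is denoted by $(\mathcal H,\|\cdot\|)$. It is the Sobolev space $H^{\nu+k/2}(\mathbb R^k)$ with an equivalent norm.

## 3 Discussion regarding consistency and occupation measures

For $A\subset\mathcal X$, define $\mu_A(E)=|\{x\in A:\eta(x)\in E\}|$, and put $\mu=\mu_{\mathcal X}$. The conditional law $\pi_\infty$ of $x_1$ given $(\eta,\eta(x_1))$ satisfies
$$\pi_\infty(A)=\frac{d\mu_A}{d\mu}(\eta(x_1)).\tag{3.1}$$

**Lemma 3.1.** *Along every nondecreasing sequence with $n,m\to\infty$, we have $\pi_{nm}\to\pi_\infty$ weakly, almost surely.*

*Proof.* The infinite data determine every $f(\cdot\mid\eta(x_i))$ by the strong law. They therefore determine every $\eta(x_i)$, since an injective Borel map between standard Borel spaces has a Borel inverse. As $x_2,x_3,\ldots$ are dense, they determine $\eta$ on $\mathcal X$.

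Given $(\eta,\eta(x_1))$, the covariate $x_1$ is independent of the data. Now apply martingale convergence to a countable dense set of continuous functions of $x_1$. ∎

We shall repeatedly translate one part of the range relative to another. Let $A,B\subset\mathcal X$ be disjoint compact sets, and choose $h\in C_c^\infty$ equal to one on $A$ and zero on $B$. Then
$$\eta=\eta^\circ+\zeta h,\qquad \zeta\sim N(0,\|h\|^{-2}I_d)\ \text{ independent of }\eta^\circ.\tag{3.2}$$
Given $\eta^\circ$, the measure $\mu_B$ is fixed, while $\mu_A$ is a fixed measure translated by $\zeta$.

**Lemma 3.2.** *If $\mu$ is almost surely singular, then $\pi_{nm}$ is consistent. If $\mu$ is almost surely absolutely continuous, then it is not.*

*Proof.* In the singular case, condition on $\eta^\circ$ and choose a null set carrying $\mu_B$. Since $\zeta$ has a density, this set has expected $\mu_A$-measure zero. Thus $\mu_A\perp\mu_B$, and $\pi_\infty(A)\pi_\infty(B)=0$ almost surely. Applying this to all disjoint pairs of closed rational boxes shows that $\pi_\infty$ is a point mass. Being a conditional law of $x_1$, it is the point mass at $x_1$.

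In the absolutely continuous case, take $A,B$ of positive volume. Since $\zeta$ has an everywhere positive density, the densities of $\mu_A$ and $\mu_B$ overlap with positive probability. By (3.1), $\pi_\infty$ charges both sets with positive probability. ∎

Let $\varphi_\delta$ be the density of $N(0,\delta^2I_d)$, and let $\gamma(u)$ be the variance of one component of $\eta(u)-\eta(0)$. Define
$$p_A^\delta(y)=\int_A\varphi_\delta(y-\eta(x))\,dx,\qquad \Lambda(\delta)=\int_{|u|\le\sqrt k}(\gamma(u)+\delta^2)^{-d/2}du.$$
We omit $\delta$ when it is clear, and write $p=p_{\mathcal X}$. A Gaussian integration gives
$$E\int p_Ap_B=\int_A\int_B\{2\pi(\gamma(x-x')+2\delta^2)\}^{-d/2}dx\,dx'.\tag{3.3}$$
In particular, $E\int p^2\lesssim\Lambda(\delta)$.

## 4 Some properties of the Matérn prior

Put $\ell(u)=\log(e+1/|u|)$. Split the spectral integral for $\gamma$ at $|\omega|=1/|u|$. For $|u|\le\sqrt k$ this gives
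$$\gamma(u)\asymp\begin{cases}|u|^{2\nu},&\nu<1,\\ |u|^2\ell(u),&\nu=1,\\ |u|^2,&\nu>1.\end{cases}\tag{4.1}$$
Write $L=\log_2(1/\delta)$. In case (b), $\Lambda(\delta)\asymp L$. When $\nu=1$ and $d=k$, the order of $\Lambda(\delta)$ is $\sqrt L$ for $k=1$, $\log L$ for $k=2$, and $1$ for $k\ge3$.

For one component, let $\tau(u,v)$ be the conditional variance of $\eta(v)-\eta(0)$ given $\eta(u)-\eta(0)$.

**Lemma 4.1.** *Suppose that $0<|v|\le\min(|u|,|u-v|)$ and $|u|\le\sqrt k$. Then $\tau(u,v)\gtrsim|v|^{2\nu}$. If $\nu=1$ and $\theta$ is the angle between $u$ and $v$, then*
$$\tau(u,v)\gtrsim|v|^2\{1+\log(|u|/|v|)+\ell(u)\sin^2\theta\}.$$

*Proof.* Fix $a\in\mathbb R$, and let $V$ be the standard deviation of one component of $\eta(v)-\eta(0)-a(\eta(u)-\eta(0))$. The same linear combination of values of $g\in\mathcal H$ is at most $V\|g\|$ in absolute value.

A smooth bump of height one and radius $\rho\le\sqrt k$ has norm $O(\rho^{-\nu})$. Use a bump at $v$ of radius $|v|$, and another at $u$ of radius $|u|/2$. They give
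$$|v|^\nu+|a||u|^\nu\lesssim V.\tag{4.2}$$

Now let $\nu=1$. Then $V$ is the $L^2(S)$ norm of $e^{iv\cdot\omega}-1-a(e^{iu\cdot\omega}-1)$. Restriction to $|\omega|>1/|u|$ gives
$$V\ge c|v|\sqrt{\log(|u|/|v|)}-C|a||u|.$$
A first-order Taylor expansion on $|\omega|\le1/|u|$ gives
$$V\ge c|v-au|\sqrt{\ell(u)}-C(|v|+|a||u|).$$
Absorb the negative terms using (4.2), note that $|v-au|\ge|v||\sin\theta|$, and minimize over $a$. ∎

For a cube $Q\subset\mathcal X$ and $x\in Q$, let
$$N_\delta(x,Q)=\delta^{-d}\,|\{x'\in Q:|\eta(x')-\eta(x)|\le\delta\}|.$$

**Lemma 4.2.** *The following bounds hold uniformly in $x$.*

*(i) In cases (b) and (c), $P\{N_\delta(x,\mathcal X)\ge c\Lambda(\delta)\}\ge c$ for small $\delta$.*

*(ii) If $\nu=1$, $d=k=2$, the square $Q$ has side $2^{-J}$ and $\delta=2^{-2J}$, then $P\{N_\delta(x,Q)\ge c\}\ge c$ for large $J$.*

*Proof.* Let $\Lambda_Q$ be the integral defining $\Lambda(\delta)$, restricted to $|u|\le\operatorname{diam}Q$. By (4.1),
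$$EN_\delta(x,Q)\asymp\int_Q(\gamma(x'-x)+\delta^2)^{-d/2}dx'\asymp\Lambda_Q.$$
In (ii), $\Lambda_Q\asymp1$.

The second moment involves three points whose images are pairwise within $2\delta$. Label them $z,z+v,z+u$, with $v$ a shortest side. Each labelling is a change of variables with unit Jacobian. Conditioning on the increment along $u$ gives
$$EN_\delta(x,Q)^2\lesssim\Lambda_Q\sup_{|u|\le\operatorname{diam}Q}I(u),\qquad I(u)=\int_{|v|\le\min(|u|,|u-v|)}(\tau(u,v)+\delta^2)^{-d/2}dv.$$
By the Paley–Zygmund inequality, it suffices to prove $I(u)\lesssim\Lambda_Q$.

In case (b), this follows from $\tau(u,v)\gtrsim\gamma(v)$. In case (c), the region $|v|\le\delta$ contributes $O(1)$. Elsewhere put $|v|=|u|e^{-t}$, so that $0\le t\le T=\log(\operatorname{diam}Q/\delta)$. For $k=1$,
$$I(u)\lesssim1+\int_0^T(1+t)^{-1/2}dt\lesssim\sqrt L.$$
For $k=2$, integration over $\theta$ gives
$$I(u)\lesssim1+\int_0^T\frac{dt}{\sqrt{(1+t)(1+t+\ell(u))}}.$$
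This is $O(\log L)$ in (i). It is $O(1)$ in (ii), where $T\lesssim J\lesssim\ell(u)$. ∎

**Lemma 4.3.** *If $\nu\le1$ and $x$ is interior to $\mathcal X$, the event $\{\limsup_{\delta\to0}N_\delta(x,\mathcal X)=\infty\}$ has probability zero or one.*

*Proof.* Remove an open ball about $x$ from $\mathcal X$, and call the remainder $B$. The finite measure $\mu_B$ has finite upper density at Lebesgue-almost every point. By (3.2) with $A=\{x\}$, it almost surely has finite upper density at $\eta(x)$.

Hence, using (G1), the event is almost surely unchanged by adding to $\eta$ any smooth compactly supported function that is constant near $x$.

Such functions are dense in $\mathcal H$. Indeed, a continuous functional annihilating them is a distribution supported at $x$. Up to a phase, its Fourier transform is a polynomial $P$ with $\int|P|^2S<\infty$. Since $\nu\le1$, this polynomial is constant. Testing against a function equal to one near $x$ shows that it is zero. The result follows from (G2). ∎

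## 5 Consistency of the LOO-CV posteriors

**Theorem 1.** *Under Assumptions 1 and 2, the LOO-CV posterior is consistent if and only if one of the following holds:*

*(a) $d\min(\nu,1)>k$;  (b) $\nu<1$ and $d\nu=k$;  (c) $\nu=1$ and $d=k\le2$.*

*In all other cases, apart from $\nu>1$ with $d=k$, its limit $\pi_\infty$ almost surely has no atoms.*

*Proof.* The paths are Hölder continuous of every order below $\min(\nu,1)$. In case (a), the set $\eta(\mathcal X)$ therefore has Hausdorff dimension less than $d$, and $\mu$ is singular.

In cases (b) and (c), $\Lambda(\delta)\to\infty$. Lemma 4.2(i) and Fatou's lemma give positive probability to the event in Lemma 4.3, so that event is almost sure. By Fubini's theorem, $\mu$ is almost surely carried by the points where its upper density is infinite. These points form a Lebesgue null set. Lemma 3.2 now gives consistency in all three cases.

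In the remaining cases, (4.1) shows that $\Lambda(0)<\infty$, unless $\nu>1$ and $d=k$. Suppose that $\Lambda(0)<\infty$. By (3.3), Plancherel's theorem and monotone convergence, $\mu_Q$ has a density $\varrho_Q$ for each cube $Q$, and
$$E\int\varrho_Q^2\lesssim|Q|\int_{|u|\le\operatorname{diam}Q}\gamma(u)^{-d/2}du.$$
Along dyadic partitions with mesh tending to zero, (3.1) yields
$$E\Big[\varrho_{\mathcal X}(\eta(x_1))\sum_Q\pi_\infty(Q)^2\Big]=\sum_QE\int\varrho_Q^2\longrightarrow0.$$
Since $\varrho_{\mathcal X}(\eta(x_1))>0$ almost surely, $\pi_\infty$ has no atoms.

Finally, let $\nu>1$ and $d=k$. The paths are $C^1$, and the Jacobian at each point is a nondegenerate Gaussian matrix. Almost surely it is invertible almost everywhere. The inverse function theorem then makes $\mu$ absolutely continuous, and Lemma 3.2 applies. ∎

## 6 Rates of convergence of the LOO-CV posteriors

Throughout this section, $\nu=1$, $d=k$, and the responses follow (2.1). We study
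$$e_{nm}(r)=P(|\tilde x_1-x_1|>r),$$
the expected posterior mass farther than $r$ from the true covariate.

### 6.1 Reduction to overlaps

Define $O_\delta(A,B)=E\int\min(p_A^\delta,p_B^\delta)$. Let $\mathcal P_b$ be the set of ordered pairs of disjoint closed cells in the grid of side $1/b$ on $\mathcal X$.

For disjoint compact $A,B$ and Borel $w\ge0$, integration over the bounded density of $\zeta$ in (3.2) gives
$$E\int w(p_A)\,p_B\lesssim E\int w(p_A).\tag{6.1}$$

**Lemma 6.1.** *(i) If $\operatorname{dist}(A,B)>2r$, then $e_{nm}(r)\ge O_{\sigma/\sqrt m}(A,B)$.*

*(ii) Fix $\alpha>0$ and an integer $b\ge2\sqrt k/r$. There is $\beta>0$ such that, for large $m$ and $n\ge m^\alpha$,*
$$e_{nm}(r)\le\sum_{(A,B)\in\mathcal P_b}O_{m^{-\beta}}(A,B)+Cm^{-\beta}.$$

*(iii) For disjoint closed cubes $A,B$ and $\delta\le1$, we have $O_\delta(A,B)\gtrsim1/\Lambda(\delta)$.*

*Proof.* (i) Given $\eta$ and the sample mean $\bar y_1$, the covariate $x_1$ is independent of $\tilde x_1$. It lies in $A$ with probability $(p_A/p)(\bar y_1)$, where $\delta=\sigma/\sqrt m$, and similarly for $B$. The ball of radius $r$ about $\tilde x_1$ misses at least one of these sets.

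(ii) Points more than $r$ apart lie in disjoint cells, so
$$e_{nm}(r)\le\sum_{\mathcal P_b}E\min\{\pi_{nm}(A),\pi_{nm}(B)\}.$$
Each summand is at most $P(x_1\in A,\text{ choose }B)+P(x_1\in B,\text{ choose }A)$, for any randomized rule based on the data.

Let $\hat\eta(x)$ be the sample mean at the point of $x_2,\ldots,x_n$ nearest to $x$. With $\beta=\min\{1/4,\alpha/(4k)\}$,
$$\sup_xE|\hat\eta(x)-\eta(x)|\lesssim m^{-1/2}+n^{-1/(2k)}\lesssim m^{-2\beta}.$$
Add independent Gaussian noise to $\bar y_1$ to raise its noise level to $\delta=m^{-\beta}$. At the resulting point, choose the set with the larger of the plug-in values $\hat p_A,\hat p_B$. This rule has error at most
$$O_\delta(A,B)+E\int(|\hat p_A-p_A|+|\hat p_B-p_B|)\le O_\delta(A,B)+Cm^{-2\beta}/\delta.$$

(iii) By (3.3), the Cauchy–Schwarz inequality and (6.1),
$$c\le\Big(E\int p_Ap_B\Big)^2\le O_\delta(A,B)\,E\int p_Ap_B(p_A+p_B)\lesssim O_\delta(A,B)\Lambda(\delta).\qquad∎$$

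### 6.2 One covariate and one response

Let $d=k=1$. Take $x$ uniform on $[0,1]$ and $Z$ standard normal, independent of each other and of $\eta$. Let $D_1,D_2,\ldots$ be the digits of $x$ in a fixed base $b\ge2$. For a continuous function $g$, define the conditional Shannon entropy
$$\Psi_\delta(g)=H(D_1\mid g(x)+\delta Z).$$
It is nondecreasing in $\delta$, and is unchanged by adding a constant to $g$.

**Lemma 6.2.** *For small $\delta$, we have $E\Psi_\delta(\eta)\lesssim(\log L)/\sqrt L$.*

*Proof.* Put $\eta_j(t)=b^j\eta(b^{-j}t)$. We first prove that
$$E\Psi_\delta(\eta_j)\gtrsim j^{-1/2}E\Psi_\delta(\eta),\qquad j\ge1.\tag{6.2}$$
The spectral density of $\eta_j$ is $a_0(\kappa^2b^{-2j}+\omega^2)^{-3/2}$. Thus $\eta_j$ has the law of $\eta+g$, where $g$ is an independent stationary Gaussian process whose spectral density $\Delta_j$ satisfies
$$0\le\Delta_j(\omega)\lesssim\min(|\omega|^{-3},|\omega|^{-5}),\qquad\operatorname{Var}g'(0)=\int\omega^2\Delta_j(\omega)\,d\omega\asymp j.$$

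Take $\chi\in C_c^\infty$ equal to one on $[0,1]$, and set $g_0(t)=\chi(t)\{g(t)-g(0)-tg'(0)\}$. Then
$$E\|g_0\|^2=\int\|\chi(t)(e^{it\omega}-1-it\omega)\|^2\Delta_j(\omega)\,d\omega\lesssim\int\min(\omega^4,|\omega|^3)\Delta_j(\omega)\,d\omega\lesssim1.$$
Gaussian regression gives $g_0=g'(0)w+g_1$, where $w$ is deterministic, $g_1$ is independent of $g'(0)$, and $\|w\|^2+E\|g_1\|^2\lesssim1$. Since $P(|g'(0)|\le1)\gtrsim j^{-1/2}$, the function $\bar g=\chi\cdot(g-g(0))$ satisfies $P(\|\bar g\|\le C)\gtrsim j^{-1/2}$.

The law of $\bar g$ is symmetric. Therefore (G1) and $\cosh\ge1$ give
$$E\Psi_\delta(\eta+\bar g)\ge E[e^{-\|\bar g\|^2/2}]\,E\Psi_\delta(\eta),$$
which proves (6.2).

Now let $y=\eta(x)+\delta Z$ and $N=\lceil\log_b(1/\delta)\rceil$. The chain rule, stationarity, monotonicity in $\delta$ and (6.2) yield
$$H(D_1,\ldots,D_N\mid\eta,y)=\sum_{j=0}^{N-1}E\Psi_{b^j\delta}(\eta_j)\gtrsim\sqrt L\,E\Psi_\delta(\eta).\tag{6.3}$$
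In terms of differential entropy $\mathsf h$, the left side is
$$N\log b-\mathsf h(y\mid\eta)+\mathsf h(y\mid\eta,D_1,\ldots,D_N).$$
By Jensen's inequality and (3.3),
$$-\mathsf h(y\mid\eta)\le\log E\int p^2\le\tfrac12\log L+C.$$
Let $x_0$ be the left endpoint determined by the first $N$ digits. Then $E(y-\eta(x_0))^2\lesssim\delta^2L$, so the Gaussian entropy bound gives
$$\mathsf h(y\mid\eta,D_1,\ldots,D_N)\le\log\delta+\tfrac12\log L+C.$$
Hence the left side of (6.3) is at most $\log L+C$. ∎

Lemma 6.1(iii) gives a lower bound of only $L^{-1/2}$. To recover the factor $\log L$, we show that each dyadic range of scales contributes this amount separately. The key step compares two noise levels.

**Lemma 6.3.** *For every $\varepsilon>0$ there are $M,J_0$ such that, whenever $J_0\le J\le L$ and $I$ is an interval of length $h=2^{-J}$,*
$$E\int\big(p_I^{h}-M\sqrt{L/J}\,p_I^\delta\big)_+\le\varepsilon h.$$

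*Proof.* By stationarity, take $I=[0,h]$. For any interval, let $Y$ be the slope of the chord of $\eta$. Let $W$ be the largest deviation of $\eta$ from that chord, divided by the length of the interval.

Every rescaling $t\mapsto\eta(\rho t)/\rho$ has spectral density at most $a_0|\omega|^{-3}$. Its deviation from its chord on $[0,1]$ consequently has increment variance $O(|t-t'|)$. By (G3), $W$ has Gaussian tails uniformly over intervals.

*Step 1: reduction.* Choose $K$, independently of $J$, so that $|Y|\ge\sqrt J/K$ and $W\le K$ on $I$ with probability at least $1-\varepsilon/3$. Let $\Sigma$ be the segment joining $\eta(0)$ and $\eta(h)$. On this event, comparison with the chord gives
$$\sup p_I^h\le C_K/\sqrt J,\qquad\int_{\Sigma^c}p_I^h\le C_Kh/\sqrt J.$$
It therefore suffices to prove that, for each $T\ge1$ and all $L\ge J\ge J_0(T)$,
$$E\Big|\Big\{y\in\Sigma:p_I^\delta(y)<\frac{\varphi_1(1)}{2T\sqrt L}\Big\}\Big|\le\frac{Ch\sqrt J}{T},\tag{6.4}$$
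with $C$ independent of $T$. Indeed, with $M=2TC_K/\varphi_1(1)$, the expectation in the lemma is then at most $h(\varepsilon/3+C_K/\sqrt J+CC_K/T)$.

*Step 2: first passages.* By symmetry, consider $\eta(0)<\eta(h)$. Divide $I$ into equal cells of length $\rho$, where $\delta/(2T\sqrt L)<\rho\le\delta/(T\sqrt L)$. Write $Y_i,W_i$ for the quantities belonging to cell $i$. For large $J_0$, we have $\operatorname{Var}Y_i\lesssim L$.

Assign to $y\in(\eta(0),\eta(h)]$ the first index $i$ with $\eta(i\rho)\ge y$. If $\eta$ oscillates by at most $\delta$ on that cell, then $p_I^\delta(y)\ge\varphi_1(1)\rho/\delta$. Thus a level counted in (6.4) must have $Y_i+2W_i>T\sqrt L$.

The levels assigned to $i$ have measure at most $\rho Y_i^+$. There are none unless the record event
$$\mathcal E_i=\{\eta(i\rho)\ge\eta(l\rho)\text{ for }0\le l\le i\}$$
occurs. Cells with $W_i>T\sqrt L/4$ contribute $O(h\sqrt L\,e^{-cT^2L})=O(h/T)$. For the other cells we shall prove
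$$E[Y_i;\ \mathcal E_i,\ Y_i>T\sqrt L/2]\lesssim T^{-1}\sqrt{\log(1/(i\rho))}.\tag{6.5}$$
Multiplying by $\rho$ and summing gives (6.4), because $\int_0^h\sqrt{\log(1/u)}\,du\lesssim h\sqrt J$.

*Step 3: comparison with a random walk.* Put $N=\lfloor\log_2i\rfloor$, and define
$$u_l=2^{N-l}\rho,\qquad X_l=\frac{\eta(i\rho)-\eta(i\rho-u_l)}{u_l},\qquad v_l=\operatorname{Var}X_l,\qquad 0\le l\le N.$$
Then $X_N=Y_i$, and all $X_l$ are nonnegative on $\mathcal E_i$.

The covariance of $\eta$ at lag $t>0$ is a positive multiple of $zK_1(z)$, where $z=\kappa t$ and $K_0,K_1$ are modified Bessel functions. Its negative second derivative $g(t)$ is a positive multiple of $K_0(z)-zK_1(z)$. Near zero, $g$ is decreasing and equals $-a_1\log t+a_2+o(1)$, with $a_1>0$. Moreover,
$$\operatorname{Cov}(X_l,X_{l'})=\frac1{u_lu_{l'}}\int_0^{u_{l'}}\int_0^{u_l}g(|s-t|)\,dt\,ds.$$
It follows that $c\le v_{l+1}-v_l\le C$ for large $J_0$.

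The inner integral is symmetric about $s=u_l/2$ and increasing up to that point. Hence $\operatorname{Cov}(X_l,X_{l'})\le v_l$ for $l'>l$. Let $S_l$ be a centred Gaussian walk with independent increments and variances $v_l$, and let $\tau$ be its first negative time. Integrating (G4) over the threshold for the last coordinate bounds the left side of (6.5) by
$$E[S_N;\ \tau>N,\ S_N>T\sqrt L/2]\le\frac{2E[S_N^2;\tau>N]}{T\sqrt L}.$$

The increments have bounded variance, so the mean overshoot below zero is bounded. Optional stopping gives $E[S_l;\tau>l]\le ES_0^++C\lesssim\sqrt{v_0}$. By (G5), $P(\tau>l)\,ES_l^+\le E[S_l;\tau>l]$, whence $P(\tau>l)\lesssim\sqrt{v_0/v_l}$. Therefore
$$E[S_N^2;\tau>N]\le ES_{\tau\wedge N}^2=v_0+\sum_{l<N}(v_{l+1}-v_l)P(\tau>l)\lesssim\sqrt{v_0L}.$$
Since $v_0\lesssim\log(1/(i\rho))$, this proves (6.5). ∎

**Theorem 2.** *Let $\nu=d=k=1$. For every sufficiently large power of two $b$, as $\delta\to0$,*
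$$\sum_{(A,B)\in\mathcal P_b}O_\delta(A,B)\asymp\frac{\log L}{\sqrt L}.$$

*Proof.* The smaller of two entries of a probability vector is at most its entropy. Thus Lemma 6.2 gives the upper bound.

For the lower bound, take a large $J\le L$. Write $q_A=p_A^{2^{-J}}$, $q=q_{\mathcal X}$ and $p_A=p_A^\delta$. On $\{|Z|\le1\}$, we have $q(\eta(x)+2^{-J}Z)\gtrsim N_{2^{-J}}(x,\mathcal X)$. Lemma 4.2(i), (3.3) and Markov's inequality therefore give
$$E\int q\,\mathbf1\{c_1\sqrt J\le q\le C_1\sqrt J\}\ge3c_2,$$
with constants independent of $b$.

Sum now over the grid cells $A$. For $J$ large in terms of $b$, Lemma 6.2 gives
$$\sum_AE\int q_A\mathbf1\{q_A<q/2\}\le2E\Psi_{2^{-J}}(\eta)\le c_2.$$
Lemma 6.3 with $\varepsilon=c_2/2$, summed over dyadic intervals of length $2^{-J}$, gives
$$\sum_AE\int q_A\mathbf1\{q_A>2M\sqrt{L/J}\,p_A\}\le c_2.$$
Define
$$\lambda_J=\frac{c_1J}{4M\sqrt L},\qquad w_A=\int q_A\mathbf1\{q_A\le C_1\sqrt J,\ p_A\ge\lambda_J\}.$$
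The three inequalities above imply $E\sum_Aw_A\ge c_2$. Since $w_A\le1/b$, for large $b$ we get
$$E\sum_{\mathcal P_b}w_Aw_B\ge c_2^2-3/b\ge c_2^2/2.$$

For each pair $(A,B)$, use (3.2) and let $\Omega_{AB}=\{\sup_{\mathcal X}|\eta^\circ|\le K\}$. Choose $K$ so that all these events have probability at least $1-c_2^2/4$. Since $|\{p_A\ge\lambda_J\}|\ge w_A/(C_1\sqrt J)$,
$$\sum_{\mathcal P_b}E\big[\,|\{p_A\ge\lambda_J\}|\,|\{p_B\ge\lambda_J\}|;\ \Omega_{AB}\big]\gtrsim1/J.$$
On $\Omega_{AB}$, for small $\delta$, both level sets lie in $[-K-1,K+1]$ before translation by $\zeta$. The density of $\zeta$ is bounded below on $[-2K-2,2K+2]$. Hence
$$\sum_{\mathcal P_b}E\,|\{\min(p_A,p_B)\ge\lambda_J\}|\gtrsim1/J.$$

Finally, $O_\delta(A,B)=\int_0^\infty E|\{\min(p_A,p_B)\ge\lambda\}|\,d\lambda$. The interval $(\lambda_J/2,\lambda_J]$ contributes at least $c/\sqrt L$ to the sum over pairs. As $J$ runs over the large powers of two up to $L$, these intervals are disjoint, and their number is of order $\log L$. ∎

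### 6.3 Two covariates and two responses

Now let $d=k=2$, so that $\mathcal H=H^2(\mathbb R^2)$. Put $\psi(t)=1-e^{-t}$. For a square $Q$, define
$$U(Q)=\frac1{|Q|}\int\psi(p_Q^\delta)\in[0,1].$$
This variable depends only on the increments of $\eta$ in $Q$. When $Q$ has side $2^{-J}$, denote its mean and variance by $a_J$ and $v_J$.

Fix such a square, with $J$ large and $4J\le L$. Divide it into squares $R$ of side $\rho=2^{-4J}$ and centre $x_R$, and put $s=2^{-2J}$. Let $\bar U$ be the average of the $U(R)$. Subadditivity of $\psi$ gives $U(Q)\le\bar U$.

**Lemma 6.4.** *There is $c>0$ such that $\operatorname{Var}\bar U\le(1-c)v_{4J}+C4^{-J}$.*

*Proof.* Suppose that $|x_R-x_{R'}|\ge2s$. We claim that for each $g\in\mathcal H$ there is $\tilde g$ with the same increments on $R$, vanishing on $R'$, and satisfying $\|\tilde g\|\lesssim\|g\|$.

Let $3R$ be the concentric square of side $3\rho$. Let $g_*$ be the affine function having the same mean and mean gradient as $g$ on $3R$. Take a smooth cutoff $\chi_R$ at scale $\rho$, with values in $[0,1]$, equal to one on $R$ and supported in $3R$. Poincaré's inequality gives $\|\chi_R(g-g_*)\|\lesssim\|g\|$. The Cauchy–Schwarz inequality in Fourier space gives $|\nabla g_*|\lesssim\sqrt J\,\|g\|$.

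Take a second cutoff $\chi$, equal to one for $|x-x_R|\le\rho$ and zero for $|x-x_R|\ge s$. Choose it as a fixed smooth function of $\log(|x-x_R|/\rho)/\log(s/\rho)$. The second derivatives of $\chi\cdot(g_*-g_*(x_R))$ are supported in the annulus, where they are $O(|\nabla g_*|/(J|x-x_R|))$. Its norm is therefore $O(|\nabla g_*|/\sqrt J)$. The function
$$\tilde g=\chi_R(g-g_*)+\chi\cdot(g_*-g_*(x_R))$$
proves the claim.

By duality, $\operatorname{Var}X\lesssim\operatorname{Var}(X+X')$ whenever $X$ and $X'$ are linear combinations of increments in $R$ and $R'$ respectively. Their correlation is thus at most $1-c$. By (G6), the same bound holds for $U(R)$ and $U(R')$. The remaining pairs form a fraction $O(4^{-J})$ of all pairs. ∎

**Lemma 6.5.** *We have $a_{4J}-a_J\ge ca_{4J}^2-Cv_{4J}-C(\log J)/J$.*

*Proof.* Let $\mathcal R$ consist of every fourth small square in each direction. The functions $h_R=\rho\chi_R$, $R\in\mathcal R$, have disjoint supports and bounded $H^2$ norms. Hence $\|\sum t_Rh_R\|^2\le\varepsilon^{-2}\sum t_R^2$ for some fixed $\varepsilon>0$.

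By duality, the covariance of each component dominates $\varepsilon^2\sum h_R\otimes h_R$. We may therefore write
$$\eta=\eta^*+\varepsilon\sum_{R\in\mathcal R}\zeta_Rh_R,$$
where the $\zeta_R$ are independent standard Gaussian vectors, independent of $\eta^*$. Given $\eta^*$, the functions $p_R$, $R\in\mathcal R$, are independent.

Put $F_R(y)=E[\psi(p_R(y))\mid\eta^*]$ and $F=\sum_{\mathcal R}F_R$. Subadditivity and conditional independence give
$$\begin{aligned}|Q|(a_{4J}-a_J)&\ge E\int\Big\{\sum_{\mathcal R}\psi(p_R)-\psi\Big(\sum_{\mathcal R}p_R\Big)\Big\}\\&=E\int\Big\{F-1+\prod_{\mathcal R}(1-F_R)\Big\}\\&\ge E\int(F-1+e^{-F})-\sum_{\mathcal R}E\int F_R^2.\end{aligned}\tag{6.6}$$
To bound the last sum, use $F_R\le E[p_R\mid\eta^*]$ and two independent copies of $\zeta_R$. As in (3.3),
$$E\int F_R^2\lesssim|R|\int_{|u|\le2\rho}\frac{du}{\gamma(u)+\rho^2}\lesssim|R|\frac{\log J}{J}.\tag{6.7}$$

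We next find a small set carrying much of $F$. Let $c_0$ be the constant in Lemma 4.2(ii), and define the $\eta^*$-measurable set
$$G=\big\{y:\ |\{x\in Q:|\eta^*(x)-y|\le3s\}|\ge c_0s^2\big\}.$$
Fubini's theorem gives $|G|\le9\pi|Q|/c_0$.

The event $\mathcal E_R=\{N_s(x_R,Q)\ge c_0\}$ has probability at least $c_0$. Also $\sup|\eta-\eta^*|\le s$, except with probability $O(2^{-J})$. When both events hold, $G$ contains the disc of radius $s$ about $\eta(x_R)$. Since $\delta\le\rho$, Chebyshev's inequality shows that the expected mass of $p_R$ outside this disc is $O(2^{-J}|R|)$. Thus
$$\frac1{|R|}E\int_GF_R\ge E[U(R);\mathcal E_R]-C2^{-J}\ge c_0a_{4J}-\sqrt{v_{4J}}-C2^{-J}.$$

The function $t-1+e^{-t}$ is convex and nonnegative, and is at least $t^2/3$ on $[0,1]$. Moreover $\int F\le|Q|$. Apply Jensen's inequality on a superset of $G$ of volume $9\pi|Q|/c_0$, and then to the expectation. This gives
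$$E\int(F-1+e^{-F})\gtrsim|Q|\big(c_0a_{4J}-\sqrt{v_{4J}}-C2^{-J}\big)_+^2.$$
Together with (6.6) and (6.7), this proves the lemma. ∎

**Theorem 3.** *Let $\nu=1$ and $d=k=2$. For disjoint closed squares $A,B\subset\mathcal X$, we have $O_\delta(A,B)\asymp1/\log L$ as $\delta\to0$.*

*Proof.* The lower bound is Lemma 6.1(iii). For the upper bound, put $\Delta=a_{4J}-a_J\ge0$. Since $0\le U(Q)\le\bar U$, Lemma 6.4 gives
$$v_J\le\operatorname{Var}\bar U+a_{4J}^2-a_J^2\le(1-c)v_{4J}+2\Delta+C4^{-J}.$$
Thus $\Phi_J=3a_J+v_J\in[0,4]$ satisfies
$$\Phi_{4J}-\Phi_J\ge\Delta+cv_{4J}-C4^{-J}.$$
Apply Lemma 6.5 to a sufficiently small fixed fraction of $\Delta$. For some $0<c\le1/16$, we obtain
$$\Phi_J\le\Phi_{4J}-c\Phi_{4J}^2+C(\log J)/J.$$

Start from the largest power of four not exceeding $L$, and divide by four as long as the result is at least $\sqrt L$. This gives $J_0,\ldots,J_N$ with $N\asymp\log L$. For large $L$, every error term is at most $(N+1)^{-2}$.

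Choose $K\ge4$ with $cK^2\ge K+1$. Since $t-ct^2$ increases on $[0,8]$, induction gives $\Phi_{J_i}\le K/(i+1)$. By subadditivity,
$$E\int\psi(p)\le a_{J_N}\lesssim1/\log L.$$
Finally, $\min(p_A,p_B)\lesssim\psi(p_A)(1+p_B)$, and (6.1) completes the proof. ∎

### 6.4 The main result on rates

Apply Lemma 6.1 together with Theorems 2 and 3. For both $\delta=\sigma/\sqrt m$ and $\delta=m^{-\beta}$, we have $L\asymp\log m$. For $k\ge3$, $\Lambda$ is bounded, so parts (i) and (iii) of that lemma suffice. We obtain the following theorem.

**Theorem 4.** *Suppose that Assumption 1 and (2.1) hold, with $\nu=1$ and $d=k$. There is $r_0>0$ such that, for every fixed $r\in(0,r_0)$ and $\alpha>0$, as $m\to\infty$ and uniformly over $n\ge m^\alpha$,*
$$e_{nm}(r)\asymp\begin{cases}\dfrac{\log\log m}{\sqrt{\log m}},&k=1,\\[3mm]\dfrac1{\log\log m},&k=2,\\[3mm]1,&k\ge3.\end{cases}$$

The proof of Lemma 6.1(i) shows that the lower bounds hold for every estimator of $x_1$, even one that knows $\eta$.

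## 7 Discussion of the scope of the results

Theorem 1 is unchanged if the prior has a smooth mean function or the covariates have a positive density. Either change replaces the law of $(\eta|_{\mathcal X},x_1)$ by an equivalent one.

Chatterjee and Bhattacharya (2020) use a data-dependent covariate prior. It is uniform on the set where $\eta(x)$ lies within $c$ estimated standard errors of $\bar y_1$. For known $\eta$ and Gaussian errors, the resulting posterior is ours conditioned on that set. If $c\to\infty$ with $m$, the set contains $x_1$ with probability tending to one, and the two posteriors merge in expected total variation. The classification then applies to that prior too, with convergence in probability. We do not claim the rates for it.

There is also a consequence for inverse reference distributions. For scalar covariates, the same authors consider
$$T_1(\mathbf X_n)=\frac1n\sum_{i=1}^n\frac{(x_i-E_\pi\tilde x_i)^2}{V_\pi(\tilde x_i)+\varepsilon},$$
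where $E_\pi$ and $V_\pi$ are LOO-CV moments and $\varepsilon>0$. Both this statistic and its reference version, with $\tilde x_i$ in place of $x_i$, have expectation $E[V_\pi(\tilde x_1)/(V_\pi(\tilde x_1)+\varepsilon)]$. By Lemma 3.1 and Theorem 1, they tend to zero in $L^1$ exactly in cases (a)–(c).

## 8 Conclusion

Under a Matérn prior, a left-out covariate can be recovered precisely when the occupation measure of the regression function is singular. With as many response functions as covariates, this happens only for $\nu=1$ in dimensions one and two. The rates show how costly recovery is there. Even in dimension one, a misplacement probability of $\varepsilon$ requires $\log m$ to be of order $\varepsilon^{-2}\log^2(1/\varepsilon)$.

Our results concern functions drawn from the prior, and make no claim about a prescribed truth. The rates are proved for Gaussian errors, and their leading constants remain open.

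## Appendix: Standard results used in the proofs

For (G1)–(G3), see Bogachev (1998).

**(G1) Cameron–Martin formula.** For $h\in\mathcal H^d$, the law of $\eta+h$ has density $\exp(\langle\eta,h\rangle-\|h\|^2/2)$ with respect to that of $\eta$. Here $\langle\eta,h\rangle$ is the associated Gaussian linear functional.

**(G2) Zero–one law.** An event that is almost surely invariant under each shift in a dense linear subspace of the Cameron–Martin space has probability zero or one.

**(G3) Dudley–Borell bound.** Let $X$ be a continuous centred Gaussian process on $[0,1]$, with $X_0=0$ and $E(X_t-X_s)^2\le K|t-s|$. Then $P(\sup|X|>z)\le Ce^{-cz^2}$, with constants depending only on $K$.

**(G4) Slepian (1962).** Let $X,Y$ be centred Gaussian vectors with equal variances and $EX_iX_j\le EY_iY_j$ for all $i,j$. Then $P(X_i\ge t_i\text{ for all }i)\le P(Y_i\ge t_i\text{ for all }i)$.

**(G5) Harris (1960).** Square-integrable, coordinatewise increasing functions of independent real random variables have nonnegative covariance.

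**(G6) Kolmogorov and Rozanov (1960).** For two jointly Gaussian families, the maximal correlation between square-integrable functions of the families equals the maximal correlation between their linear combinations.
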